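# The Price of Fairness in Multiplayer Bandit Learning without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Servers that share a set of sensors should collect data at high rates and end up with equal rewards. We determine what the second goal costs when the servers cannot communicate. Let $R$ be a budget for the worst-case reward regret over $T$ slots, between $\sqrt T\,\mathrm{polylog}\,T$ and a small multiple of $T$. For two servers, or for any number of servers that avoid collisions, the optimal worst-case fairness regret is $\Theta(\sqrt T/\ln(R/\sqrt T))$. For three or more servers it is $T/R$, up to logarithmic factors. The second rate is attained by an algorithm that equalizes rewards through deliberate collisions, although no server ever detects one.

## I. Introduction

In an edge network, several servers draw data from a common pool of sensors whose rates are unknown. Servers that select the same sensor collide and receive nothing. The multiplayer multi-armed bandit model describes this situation, and its *reward regret* measures the total data lost to learning.

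A small total loss can be shared unevenly. Chen, Cai, Zhang and Yu [1] therefore introduced a *fairness regret*, which measures how far apart the servers' cumulative rewards are in a single run. Their algorithm DC-ULCB rotates the servers through the best sensors. They give logarithmic instance-dependent bounds on both regrets and note that the algorithm can also run without any links. In their experiments, fairness even reduces the reward regret. This raises the question of whether fairness is free.

Without communication, we show that it is not, and we find its price. Let $F_T(R)$ be the smallest worst-case fairness regret compatible with worst-case reward regret $R$. For $M$ servers and $\sqrt T\ln^{10}T\le R\le T/200$, we prove

$$
F_T(R)=\begin{cases}\Theta\big(\sqrt T/\ln(R/\sqrt T)\big), & M=2,\text{ or collisions are forbidden},\\[2pt] \tilde\Theta(T/R), & M\ge3\text{ and collisions are allowed}.\end{cases}
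$$

For example, with reward regret $T^{3/4}$, three servers can reach fairness regret $\tilde O(T^{1/4})$. Two servers cannot get below order $\sqrt T/\ln T$.

We make three contributions. (i) We prove lower bounds on the fairness regret of every algorithm that learns without communication. For collision-free algorithms they hold on every disconnected network. (ii) We design an algorithm, Perturb-and-Settle (PaS), that attains the whole curve $T/R$ up to logarithmic factors when $M\ge3$. (iii) We give a collision-free variant that is optimal up to a constant factor.

Sec. II reviews earlier work and Sec. III defines the model. Sec. IV presents PaS and its guarantees. Sec. V gives the lower bounds and the tradeoff, and Sec. VI concludes. The main proofs are in the appendices.

## II. Related Work

Fair time sharing by rotating ranks goes back to [2] and [3], and [1] combines it with consensus on a network. Max-min fairness with player-dependent means is studied in [4]. When collisions affect the feedback, players can use them to coordinate [5]–[7].

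Our setting excludes such signalling. For this setting, [8] and [9] obtain reward regret $O(\sqrt{T\ln T})$ without collisions, and [10] characterizes the achievable gap-dependent regrets. These works do not consider fairness. Rotating the roles in such a strategy makes both regrets $\tilde O(\sqrt T)$. We know of no earlier worst-case fairness guarantee of order $o(\sqrt T)$ with sublinear reward regret in this setting. From [8] and [9] we borrow random decision boundaries, layered padding around them, and assignments that keep common arms in place.

For one player, [11] and [12] show that regret times the standard deviation of the pull counts is at least of order $T^{3/2}$. Part (b) of our Lemma 4 adapts their chaining along a line of instances. Replicable bandits [13] ask independent runs to take the same actions. Fairness asks only for the same *value*, and PaS stabilizes the value while the counts fluctuate. It does so by combining perturbed leaders [14] with McCarthy's observation [15] that the gradient of a convex, positively homogeneous function is a proper scoring rule.

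## III. Model Description

There are $M\ge2$ servers, $N>M$ sensors and $T$ slots. In slot $t$, server $k$ selects a sensor $i=i^k(t)$ and observes its rate $a_i^k(t)\in[0,1]$. The rates are independent over $k,i,t$, and their law depends only on $i$ and has mean $\mu_i$. Let $\eta^k(t)=1$ if no other server selects the same sensor, and $\eta^k(t)=0$ otherwise. As in [1], a colliding server observes the rate but earns nothing.

Write $z_{(m)}$ for the $m$-th largest entry of a vector $z$. Put $\mu(S)=\sum_{i\in S}\mu_i$ and $\mu^*=\sum_{m\le M}\mu_{(m)}$. We consider all instances with $\mu_{(M)}\ge\gamma$, where $\gamma\in(0,1/2]$ is a known constant. No gap between the means is assumed.

The reward of server $k$ is $W_k=\sum_t\mu_{i^k(t)}\eta^k(t)$, and $\bar W=\frac1M\sum_kW_k$. The two regrets of [1], in expectation, are

$$
\mathrm{RR}_T=\mathbb E\Big[T\mu^*-\sum_kW_k\Big],\qquad \mathrm{FR}_T=\mathbb E\sum_k|W_k-\bar W|.
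$$

As in [9] and [10], the servers know $M,N,T$ and their own indices. They share a random seed $\omega$ that is independent of the rates. An algorithm is *silent* if each server's selections depend only on $\omega$ and the rates it has observed. It is *collision-free* if, on every instance, the probability that any collision occurs is at most $1/T$.

Let $F_T(R)$ be the infimum of the worst-case $\mathrm{FR}_T$ over silent algorithms whose worst-case $\mathrm{RR}_T$ is at most $R$. Define $F_T^{\mathrm{cf}}(R)$ in the same way for silent collision-free algorithms.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $N$ and $\gamma$. Throughout, $T$ exceeds a threshold that depends only on $N$ and $\gamma$. The indicator vector of a set $S$ is $\mathbf 1_S$, and $\mathbf 1_i=\mathbf 1_{\{i\}}$.

## IV. Algorithm Design

Time is divided into *blocks* of $M$ slots. To *play* an $M$-tuple of distinct sensors, server $k$ selects entry $((k+q)\bmod M)+1$ of the tuple in slot $q$ of the block. Servers that play the same tuple do not collide and earn the same reward.

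### A. Settlement Scheme

The last part of PaS lets each server adjust its own reward relative to all the others.

**Lemma 1.** *Let $M\ge3$ and let $D\ge1$ be an integer. There is a schedule of fixed length $O(D)$, using no feedback, with the following property. If each server $k$ privately holds $v^k\in[-D,D]^N$, then it earns $Q+\langle\mu,v^k\rangle+O(1)$, where $Q$ is the same for all servers. For vectors whose entries sum to zero, there is such a schedule without collisions for every $M\ge2$.*

The idea is that a server which collides once with every other server loses $M-1$ units, while each of the others loses one. This changes its relative reward exactly when $M\ge3$. The proof is in Appendix A.

### B. Rate Estimation and Sensor Assignment

Let $r_j=4^{-j}$. PaS takes an integer $J$ such that

$$
\tau:=r_J\in[T^{-1/2}\ln^2T,\ \ln^{-2}T]. \tag{1}
$$

For *levels* $1\le j\le J$, set

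$$
\Lambda=16e^8\gamma^{-2}\ln T,\quad T_0=\frac{T}{3MN\Lambda},\quad w_j=\min\{r_j,\tau^3T_0\},\quad \varepsilon_j=\sqrt{\frac{w_j}{\tau T_0}}.
$$

Level $j$ is *fine* if $r_j\le\tau^3T_0$, and *coarse* otherwise. Coarse levels have $\varepsilon_j=\tau$. By (1), $J\le\ln T$ and $\tau^2T_0\ge9J^2$. Hence

$$
\varepsilon_j\le\tau\le w_j\le r_j,\qquad 3J\varepsilon_j\le w_j. \tag{2}
$$

*Estimates.* We work with $x_i=\ln\mu_i$, where $\ln0=-\infty$, and put $d_i=x_{(M)}-x_i$. Each block has a *type* $b\in\{1,\dots,N\}$. A *period of size $n$* consists of $n$ blocks of each type, in a fixed order. After such a period, a server forms the lower confidence bounds

$$
y_i=\ln\big(\hat\mu_i-\sqrt{\ln T/n}\big)_+. \tag{3}
$$

Here $\hat\mu_i$ is the mean of its first $n$ observations of sensor $i$ in the period. If it has fewer than $n$, it sets $y_i=-\infty$. We call $y$ *$(j,\varepsilon)$-accurate* if $y\le x$, and $y_i\ge x_i-\varepsilon$ whenever $d_i<4r_{j-1}$.

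*Perturbed sets.* Let $\mathrm{top}(z)$ be the set of indices of the $M$ largest entries of $z$, with ties broken by index. Define the truncated gap

$$
g_j(z)=\min\{z_{(M)}-z_{(M+1)},\,7r_j\}.
$$

If fewer than $M$ entries are finite, set $g_j(z)=0$. In a block of type $b$, level $j\ge1$ uses the perturbation

$$
Z^j=\Theta^j+6r_j\mathbf 1_b+U^j\in[0,8r_j]^N.
$$

The vector $\Theta^j$ is uniform on $[0,r_j]^N$ and is drawn once. The vector $U^j$ is zero in Stage 1 below. In Stage 2 it is uniform on $[0,w_j]^N$ and is drawn afresh in each block. All draws are independent and come from $\omega$.

Put $S_j=\mathrm{top}(x+Z^j)$. A server stores an estimate $y^j$ for each level and computes $\hat S_j=\mathrm{top}(y^j+Z^j)$. At level zero, $S_0=\hat S_0=\{b,\dots,b+M-1\}$, taken modulo $N$.

*Tuples.* Let $\sigma_0$ list $\hat S_0$ in increasing order. To obtain $\sigma_j$ from $\sigma_{j-1}$, leave the entries that belong to $\hat S_j$ in place. Fill the other positions with the remaining elements of $\hat S_j$ in increasing order. A server *at level $\ell$* plays $\sigma_\ell$.

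A sensor common to two consecutive tuples has the same position in both. This gives the following rule.

> **(NC)** If every server has $\hat S_j=S_j$ up to its own level, and the servers' levels differ by at most one, then the block has no collision.

### C. PaS Algorithm

**Algorithm 1: PaS at each server**

*Stage 1.* Set $\ell=0$. For epochs $m=1,\dots,J$:

1. Play a period of size $\lceil\Lambda/r_m^2\rceil$ at level $\ell$.
2. Compute $y$ by (3), and set $y^j\leftarrow y$ for all $j>\ell$.
3. Let $j=\ell+1$. If $\min_b g_j(y+\Theta^j+6r_j\mathbf 1_b)\ge2w_j+2r_m$, the server *passes* level $j$ and sets $\ell\leftarrow j$. Otherwise it *fails*.

*Stage 2.* Set $v=0$. For phases $p=0,\dots,J$, play a period of size $n_p$. Here $n_p=\lceil\Lambda\tau T_0/r_{p+1}\rceil$ for $p<J$, and $n_J$ is the largest size that leaves room for Stage 3.

4. Play each block at level
$$
\ell=\min\Big\{p,\ \min_{1\le j\le p}\Big(j-1+\Big\lfloor\frac{g_j(y^j+Z^j)}{2\varepsilon_j}\Big\rfloor\Big)\Big\}. \tag{4}
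$$
5. If $p\ge1$, add $\mathbb E_U[c]-\mathbf 1_{\hat S_\ell}$ to $v$ after each block, where
$$
c=\mathbf 1_{\hat S_\ell}+\sum_{i\in\hat S_p}\big(\exp(Z^p_i)-1\big)\mathbf 1_i. \tag{5}
$$
The expectation $\mathbb E_U$ is over $U^1,\dots,U^p$ only, so the server can compute it.
6. At the end of the phase, if $p<J$ and level $p+1$ is fine, replace $y^{p+1}$ by the estimate (3).

*Stage 3.* Run the schedule of Lemma 1 with $D=\lceil33J\tau T\rceil$ and the vector $v$. If $v\notin[-D,D]^N$, use the zero vector instead. In the fewer than $MN$ slots left over, server $k$ selects sensor $k$.

By (1), Stages 1 and 3 take $o(T)$ slots. Phases $p<J$ take at most $4T/9+MNJ$ slots, so the schedule fits. The definition of $n_p$ also shows that

$$
\text{phase }p\text{ has at most }\tau T/r_p\text{ blocks}. \tag{6}
$$

To see the purpose of (5), suppose that $\ell=p$. Then $\langle\mu,c\rangle=\sum_{i\in\hat S_p}\mu_i\exp(Z_i^p)$, and $\hat S_p$ maximizes the server's estimate of this very quantity. An estimation error therefore changes the settled reward only to second order. Stage 1 serves the coarse levels. Each of them ends up either passed with a safe margin or estimated to accuracy $\tau$.

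### D. Regret Analysis

**Theorem 1.** *Let $M\ge3$ and let $J$ satisfy (1). PaS is silent, and on every instance*

$$
\mathrm{RR}_T\lesssim\tau T\ln^2T,\qquad \mathrm{FR}_T\lesssim\tau^{-1}\ln^4T.
$$

The *collision-free variant* replaces (5) by $c=\mathbf 1_{\hat S_\ell}$. Then $v$ sums to zero, and Stage 3 uses the schedule without collisions. The variant also uses $\omega$ to draw $J$ uniformly from a set $\mathcal J$ of values satisfying (1). Let $\tau_{\min}$ and $\tau_{\max}$ be the extreme values of $r_J$ on $\mathcal J$.

**Theorem 2.** *For every $M\ge2$, this variant is silent and collision-free, and on every instance*

$$
\mathrm{RR}_T\lesssim\tau_{\max}T\ln^2T,\qquad \mathrm{FR}_T\lesssim\frac{\sqrt T}{|\mathcal J|}+\frac{\ln^4T}{\tau_{\min}}.
$$

The proofs are in Appendices B and C.

## V. Lower Bounds and the Optimal Tradeoff

Consider the Bernoulli instances $\mu(s)=(\frac12+s,\frac12,\dots,\frac12)$ with $|s|\le\frac14$.

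**Theorem 3.** *Let $\sqrt T\le R\le T/200$. Suppose that an algorithm has $\mathrm{RR}_T\le R$ and $\mathrm{FR}_T\le F$ on all these instances.*

*(i) If it is silent, then $F\gtrsim T/R$.*

*(ii) If it is silent and $M=2$, then $F\gtrsim\sqrt T/\ln(2R/\sqrt T)$.*

*(iii) The bound in (ii) holds for every $M\ge2$ if the algorithm is collision-free. Here the servers may also observe $\eta^k(t)$ and exchange arbitrary messages over a fixed disconnected network.*

The proof is in Appendix D. Part (i) covers DC-ULCB run without links. Its initialization ignores the rates and can be absorbed into $\omega$, and its later selections ignore collisions. Since our bounds are worst-case, they do not conflict with instance-dependent logarithmic bounds.

**Theorem 4.** *Let $\sqrt T\ln^{10}T\le R\le T/200$. If $M\ge3$, then*

$$
\frac TR\lesssim F_T(R)\lesssim\frac TR\ln^6T.
$$

*For every $M\ge2$,*

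$$
F_T^{\mathrm{cf}}(R)\asymp\frac{\sqrt T}{\ln(R/\sqrt T)},
$$

*and for $M=2$ the same holds for $F_T(R)$.*

*Proof.* Theorem 3 gives the lower bounds. For the first upper bound, apply Theorem 1 with $\tau\asymp R/(T\ln^2T)$ and a small enough constant.

For the second, apply Theorem 2 with $\mathcal J=\{J:T^{-1/2}\ln^5T\le r_J\le R/(T\ln^3T)\}$. The ratio of the two endpoints is at least $(R/\sqrt T)^{1/5}$, so $|\mathcal J|\gtrsim\ln(R/\sqrt T)$. Also $\ln^4T/\tau_{\min}\le\sqrt T/\ln T$, and $\mathrm{RR}_T\lesssim R/\ln T$. ∎

## VI. Conclusion

Without communication, fairness and learning conflict. Two servers, or servers that must avoid collisions, can reduce the fairness regret only logarithmically below $\sqrt T$. Three or more servers can trade the two regrets along $\mathrm{RR}_T\cdot\mathrm{FR}_T=\tilde\Theta(T)$, and collisions are necessary for any polynomial improvement on $\sqrt T$.

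The factor $\ln^6T$ and the dependence on $N$ remain open. We also do not know whether the upper bounds hold without the shared seed or the known constant $\gamma$.

## Appendix A: Proof of Lemma 1

Let $A=\{1,\dots,M\}$ and $L=2ND$. Given its vector $v$, a server lets $\nu_0$ be an integer nearest to $\sum_iv_i/(M(M-2))$. For $i\ge2$, it lets $\nu_i$ be an integer nearest to the $i$-th entry of $v-\nu_0(M-2)\mathbf 1_A$. All these integers lie in $[-L,L]$, and entrywise

$$
v=\nu_0(M-2)\mathbf 1_A+\sum_{i\ge2}\nu_i(\mathbf 1_i-\mathbf 1_1)+O(1). \tag{7}
$$

The schedule reserves two kinds of blocks for each server $k$. Only $k$ may deviate in its own blocks.

*Exchanges.* For each $i\ge2$, there are $2L$ blocks with a fixed tuple that contains sensor $1$ but not sensor $i$. In $L+\nu_i$ of them, server $k$ selects $i$ instead of $1$. Its reward changes by $(L+\nu_i)(\mu_i-\mu_1)$, and nobody else is affected.

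*Collisions.* There are $2L$ groups of $M-1$ blocks with the tuple $(1,\dots,M)$. In $L-\nu_0$ of the groups, server $k$ copies the selections of each other server for one block. Such a group costs server $k$ the amount $(M-1)\mu(A)$ and costs every other server $\mu(A)$. This is a common loss $\mu(A)$, plus a loss $(M-2)\mu(A)$ for server $k$ alone.

The terms involving $L$ are the same for all servers, so (7) gives the claim. For vectors that sum to zero, take $\nu_0=0$ and omit the collision groups. ∎

## Appendix B: Proof of Theorem 1

**Lemma 2.** *Let $j\ge1$.*

*(a) In a block of type $b$, if $d_b<4r_j$, then $b\in S_j$. For $z\in[-r_j,8r_j]^N$, we have $\mu^*-\mu(\mathrm{top}(x+z))\le9Mr_j$.*

*(b) Add to $z$ a vector whose entries lie in an interval of length $\varepsilon$. Then $g_j(z)$ changes by at most $\varepsilon$. If $g_j(z)>\varepsilon$, then $\mathrm{top}(z)$ is unchanged.*

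*(c) Let $y$ be $(j,\varepsilon)$-accurate with $\varepsilon\le r_j$. Put $\delta_i=x_i-y_i$ if $d_i<4r_{j-1}$, and $\delta_i=0$ otherwise. Then $\delta\in[0,\varepsilon]^N$. For all $z\in[0,8r_j]^N$, the vectors $y+z$ and $x-\delta+z$ have the same $\mathrm{top}$ and the same $g_j$.*

*(d) Let $z$ have independent entries, all but at most one of them uniform on intervals of length $w$. Then $\mathbb P(g_j(x+z)\in I)\le N^2|I|/w$ for every interval $I\subset[0,7r_j)$.*

*Proof.* (a) We have $x_b+Z_b^j>x_{(M)}+2r_j\ge x_i+Z_i^j$ for every $i\ne b$ with $x_i\le x_{(M)}$. At most $M-1$ sensors have $x_i>x_{(M)}$, so $b\in S_j$. For the second claim, pair each $i\in\mathrm{top}(x)\setminus\mathrm{top}(x+z)$ with a distinct $i'\in\mathrm{top}(x+z)\setminus\mathrm{top}(x)$. Then $\mu_i-\mu_{i'}\le x_i-x_{i'}\le9r_j$.

(b) Every entry, and hence every order statistic, moves by an amount in the given interval.

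(c) The two vectors agree on sensors with $d_i<16r_j$. In both vectors, all other entries are at most $x_{(M)}-8r_j$, while the $M$-th largest entry is at least $x_{(M)}-r_j$.

(d) The event forces some difference $(x+z)_i-(x+z)_{i'}$ with $i\ne i'$ to lie in $I$. At least one of $z_i,z_{i'}$ is uniform. Condition on the other and take a union bound. ∎

At level zero, $b\in S_0$ and $\mu^*-\mu(S_0)\le Mr_0$ hold trivially. So in a block covered by (NC), a server at level $\ell$ earns between $\mu^*-9Mr_\ell$ and $\mu^*$.

**Step 1: The good event.** For each server, period and sensor, generate the observations from a separate i.i.d. sequence. Let $\mathcal G$ be the event that both of the following hold.

- In every period of size $n$, the first $n$ terms of each sequence have mean within $\sqrt{\ln T/n}$ of $\mu_i$.
- For every server, each entry of the sum of $\mathbb E_U\mathbf 1_{\hat S_\ell}-\mathbf 1_{\hat S_\ell}$ over Stage 2 is at most $\tau T$ in absolute value.

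These sums are martingales with increments bounded by one. The inequalities of Hoeffding and Azuma give

$$
\mathbb P(\mathcal G^c)\le2MN(2J+1)T^{-2}+2MN\exp(-\tau^2T/2)\le1/T.
$$

Thus $\mathcal G^c$ contributes $O(1)$ to both regrets. All pathwise statements below are made on $\mathcal G$.

Since $\exp(Z_i^p)-1\le32r_p$, (6) gives $\|v\|_\infty\le32J\tau T+\tau T\le D$.

Suppose that a server plays a period of size $n\ge\Lambda/\varepsilon^2$, with $\varepsilon\le1$, using only the true sets $S_\ell$ with $\ell<j$. We claim that

$$
\text{its estimate (3) is }(j,\varepsilon)\text{-accurate}. \tag{8}
$$

The bound $y\le x$ holds on $\mathcal G$. By Lemma 2(a), every sensor with $d_i<4r_{j-1}$ is observed at least $n$ times. Such a sensor has $\mu_i\ge\gamma e^{-4}$, so $2\sqrt{\ln T/n}\le\varepsilon\mu_i/2$. Hence $y_i\ge x_i+\ln(1-\varepsilon/2)\ge x_i-\varepsilon$.

**Step 2: Stage 1.** Let $\Gamma_j=\min_bg_j(x+\Theta^j+6r_j\mathbf 1_b)$. By Lemma 2(d),

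$$
\mathbb P(\Gamma_j\in I)\le N^3|I|/r_j\quad\text{for intervals }I\subset[0,7r_j). \tag{9}
$$

We show by induction that the hypotheses of (NC) hold in each epoch. They hold in the first. Suppose that they hold through epoch $m$. A level $j$ tested after that epoch has $j\le m$. By (8) and Lemma 2(b),(c), the test statistic is within $r_m$ of $\Gamma_j$. Therefore

$$
\text{pass}\ \Rightarrow\ \Gamma_j\ge2w_j+r_m,\qquad\text{fail}\ \Rightarrow\ \Gamma_j<2w_j+3r_m. \tag{10}
$$

A server that passes has $\hat S_j=S_j$ for every type, by Lemma 2(b),(c). Since $3r_{m+1}<r_m$, a level passed by one server is never failed in a later epoch. So if two levels are occupied, all servers at the lower one advance. This completes the induction.

Consider a server at level $\ell$ in epoch $m$. If it has never failed, then $r_\ell=4r_m$. Otherwise, let its last failure be at level $j$ after epoch $m'$, where $j\le m'<m$. Then $\ell=j+m-m'-2$, so

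$$
r_\ell=16\,r_jr_m/r_{m'}.
$$

By (9) and (10), such a failure has probability $O((w_j+r_{m'})/r_j)$. Summing over $j$ and $m'$, the expected regret per block is $O(J^2(r_m+\tau^3T_0))$. Epoch $m$ has $O(\Lambda/r_m^2)$ blocks. The reward regret of Stage 1 is therefore

$$
O\big(\Lambda J^2(\tau^{-1}+\tau T_0)\big)=O(J^2\tau T).
$$

Rewards differ in epoch $m$ only if two levels are occupied. In that case they differ by $O(r_\ell)$ per block, where $\ell$ is the lower level. Take the last failure $(j,m')$ of a lower server. A higher server has passed level $j$, so (10) gives $\Gamma_j\in[2w_j,2w_j+3r_{m'})$. This has probability $O(r_{m'}/r_j)$. The expected difference per block is thus $O(J^2r_m)$, and Stage 1 contributes $O(\Lambda J^2/\tau)$ to the fairness regret.

**Step 3: Stage 2 has no collisions.** We claim that in phase $p$, each server obtains the same sets and the same level, for all types and all $U$, as if

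$$
y^j=x-\delta^j\quad\text{for some }\delta^j\in[0,\varepsilon_j]^N,\qquad 1\le j\le p. \tag{11}
$$

Assume (11). By Lemma 2(b), the corresponding gaps of two servers at level $j$ differ by at most $2\varepsilon_j$. So their levels (4) differ by at most one. If $1\le j\le\ell$, the server's gap at level $j$ is at least $2\varepsilon_j$, so $\hat S_j=S_j$. Hence (NC) applies.

We prove (11) by induction on $p$. There are three cases for a level $j\le p$.

- *Level $j$ is fine.* Then $y^j$ comes from phase $j-1$, which has size at least $\Lambda/\varepsilon_j^2$ and uses levels below $j$. Apply (8) and Lemma 2(c).
- *Level $j$ is coarse and the server never passed it.* Then $y^j$ comes from epoch $J$ and is $(j,\tau)$-accurate by (8). Since $\varepsilon_j=\tau$, Lemma 2(c) applies.
- *Level $j$ is coarse and the server passed it.* At $U^j=0$, the true and estimated sets agree and both gaps exceed $2w_j$. By Lemma 2(b), the sets then agree for every $U^j$, and both gaps exceed $w_j\ge2J\varepsilon_j$. Such a gap does not affect (4), so we may take $\delta^j=0$.

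**Step 4: Reward regret.** If $\ell<p$, then some level $j\le\ell+1$ has estimated gap below $2J\varepsilon_j$. Its true gap is then below $3J\varepsilon_j$. Thus

$$
r_\ell\le r_p+\sum_{j\le p}4r_j\,\mathbb 1\{g_j(x+Z^j)<3J\varepsilon_j\}.
$$

By Lemma 2(d), applied conditionally on $U^j$, the right side has expectation $O(r_p+J^2\tau)$. By (6), Stage 2 has reward regret $O(J^2\tau T)$. Stage 3 lasts $O(J\tau T)$ slots. Together with Step 2, this gives $\mathrm{RR}_T\lesssim\tau T\ln^2T$.

**Step 5: Fairness regret.** Phase 0 gives all servers the same reward. By Lemma 1, the later reward of a server equals a common term plus

$$
\sum_{\text{blocks of phases }p\ge1}\mathbb E_U\langle\mu,c\rangle+O(1). \tag{12}
$$

We compare each summand with its value at $\delta=0$, which is the same for all servers.

Fix $\Theta$. Call level $j$ *near* if $\Gamma_j<3w_j$, and put

$$
\kappa_j=(\varepsilon_j/w_j)\,\mathbb 1\{j\text{ is near}\}.
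$$

Suppose that level $j$ is not near, and replace $U^j$ by any $u^j\in[-\varepsilon_j,w_j]^N$. By Lemma 2(b), $S_j$ does not depend on $u^j$, and its gap stays above $2J\varepsilon_j$. We may therefore take $\delta^j=0$ at these levels.

By (5),

$$
\langle\mu,c\rangle=\big[\mu(\hat S_\ell)-\mu(\hat S_p)\big]+\sum_{i\in\hat S_p}\exp(x_i+Z_i^p). \tag{13}
$$

*The last sum.* The set $\hat S_p$ maximizes $\sum_{i\in S}\exp(x_i-\delta_i^p+Z_i^p)$ over sets of size $M$. So the last sum in (13) lies between $\exp(-\varepsilon_p)$ times its value at $S_p$ and that value, which is $O(1)$. The two sets differ only if level $p$ is near and $g_p(x+Z^p)\le\varepsilon_p$. By Lemma 2(d), this has probability $O(\kappa_p)$ over $U$. The expectation of the sum thus changes by $O(\varepsilon_p\kappa_p)=O(r_p\kappa_p^2)$.

*The bracket.* For $u\in\prod_{j\le p}[-\varepsilon_j,w_j]^N$, let $f(u)$ be the bracket computed from the true $x$ with $u$ in place of $U$. By (11), the server's bracket is $f(U-\delta)$. Write

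$$
f=\sum_{q=1}^p\mathbb 1\{\ell=q-1\}\big(\mu(S_{q-1})-\mu^*\big)+\mathbb 1\{\ell<p\}\big(\mu^*-\mu(S_p)\big).
$$

Assign the index $q=p$ to the last term. By (4) and Lemma 2(a), a term with index $q$ has three properties:

- It depends only on $u^1,\dots,u^q$.
- Its absolute value is $O(r_q)$.
- It vanishes unless some level $j\le q$ has gap below $2J\varepsilon_j$.

Pass from $U$ to $U-\delta$ one coordinate at a time. Shift a coordinate of level $j'$ by $\beta>0$. Its law changes by $\beta/w_{j'}\le\kappa_{j'}$ times the difference of the uniform laws on $[-\beta,0]$ and $[w_{j'}-\beta,w_{j'}]$.

In each of the two resulting product laws, every other coordinate is still uniform on an interval of its original length. So by Lemma 2(d), the term is nonzero with probability $O(J\sum_{j\le q}\kappa_j)$ under either law. Summing over coordinates and terms, and using the Cauchy–Schwarz inequality,

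$$
\big|\mathbb E_Uf(U-\delta)-\mathbb E_Uf(U)\big|\lesssim J\sum_{q\le p}r_q\Big(\sum_{j\le q}\kappa_j\Big)^2\lesssim J^2\sum_{j\le J}r_j\kappa_j^2. \tag{14}
$$

Both bounds are uniform in $\delta$, so we may average them over $\Theta$. By (9), level $j$ is near with probability $O(w_j/r_j)$. Hence

$$
\mathbb E[r_j\kappa_j^2]\lesssim\varepsilon_j^2/w_j=1/(\tau T_0).
$$

There are at most $T$ blocks, so (12) contributes $O(J^3T/(\tau T_0))=O(\tau^{-1}\ln^4T)$ to the fairness regret. Adding the bound of Step 2 completes the proof. ∎

## Appendix C: Proof of Theorem 2

Fix $J$. Steps 1–4 of Appendix B apply unchanged, and Stage 3 now has no collisions. This proves the reward bound and shows that the variant is collision-free.

In (13), the last sum becomes $\mu(\hat S_p)$. The bracket still obeys (14). It remains to compare $\mathbb E_U\,\mu(\hat S_p)$ between servers.

*Coarse $p$.* The set $\hat S_p$ differs from $S_p$ only if $g_p(x+Z^p)\le\tau$. This has probability $O(\tau/r_p)$ over $\Theta^p$, and the two values then differ by $O(r_p)$. By (6), these phases contribute at most

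$$
\sum_{p:\,r_p>\tau^3T_0}O(\tau^2T/r_p)=O(\Lambda/\tau).
$$

*Fine $p$.* Here $w_p=r_p$. Let $\delta,\delta'$ be the vectors of Lemma 2(c) for two servers at level $p$, and put $\Delta_p=\|\delta-\delta'\|_\infty$. For sensors with $d_i<4r_{p-1}$, the argument of the logarithm in (3) is at least $\gamma e^{-4}/2$ on $\mathcal G$. Both servers subtract the same confidence radius from a mean of $n_{p-1}$ samples. Therefore

$$
\mathbb E[\Delta_p\mathbb 1_{\mathcal G}]\lesssim n_{p-1}^{-1/2}\lesssim\sqrt{r_p/(\tau T)}.
$$

Pair each sensor $i$ chosen only by the first server with a distinct sensor $i'$ chosen only by the second. For such a pair,

$$
\delta_i-\delta_{i'}\le(x+Z^p)_i-(x+Z^p)_{i'}\le\delta'_i-\delta'_{i'}.
$$

This requires $|x_i-x_{i'}|\le9r_p$, and it has probability at most $2\Delta_p/r_p$ over $U^p$. Also $|\mu_i-\mu_{i'}|\le|x_i-x_{i'}|$. The two values of $\mathbb E_U\,\mu(\hat S_p)$ thus differ by at most $2\Delta_p\phi_p$, where

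$$
\phi_p=\sum_{i,i':\ \mu_i\mu_{i'}>0}\frac{|x_i-x_{i'}|}{r_p}\,\mathbb 1\{|x_i-x_{i'}|\le9r_p\}.
$$

By (6), phase $p$ contributes $O(\sqrt{\tau T/r_p}\,\phi_p)=O(2^{p-J}\sqrt T\,\phi_p)$.

The numbers $\phi_p$ do not depend on $J$. Summing a geometric series for each pair gives $\sum_{p\ge1}\phi_p\le12N^2$. Averaging over $J$,

$$
\frac1{|\mathcal J|}\sum_{J\in\mathcal J}\sum_{p\le J}2^{p-J}\phi_p\le\frac{24N^2}{|\mathcal J|}.
$$

The fine phases therefore contribute $O(\sqrt T/|\mathcal J|)$. ∎

## Appendix D: Proof of Theorem 3

We include all private randomness in $\omega$ and draw the whole table of rates in advance. The selections are then a function of $\omega$ and the table, and this function does not depend on $s$. We first record an $L^1$ form of the Efron–Stein inequality.

**Lemma 3.** *Let $\omega,\xi_1,\dots,\xi_m$ be independent. Let $X,X_1,\dots,X_m$ be bounded functions of them, where $X_k$ does not depend on $\xi_k$. Then*

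$$
\mathbb E\big|X-\mathbb E[X\mid\omega]\big|\le2\sum_k\mathbb E|X-X_k|.
$$

*Proof.* Let $\mathbb E_k$ average over $\xi_k$ only. Then

$$
X-\mathbb E[X\mid\omega]=\sum_k\mathbb E[X-\mathbb E_kX\mid\omega,\xi_1,\dots,\xi_k].
$$

Also $X-\mathbb E_kX=(X-X_k)-\mathbb E_k(X-X_k)$. Apply Jensen's inequality. ∎

**Lemma 4.** *Let $Y\in\mathbb R^N$ be a bounded function of $\omega$ and the table, and put $X_s=\langle\mu(s),Y\rangle$. Let $\theta\in[\frac12,1]$ and $\sqrt T\le\rho\le T/100$. Suppose that for all $|s|\le\frac14$,*

$$
\mathbb E_s\big|X_s-\mathbb E_s[X_s\mid\omega]\big|\le f,\qquad\big|\mathbb E_sX_s-\theta T(M/2+s_+)\big|\le\rho.
$$

*(a) Then $f\gtrsim T/\rho$.*

*(b) If $\sum_iY_i=\theta MT$ identically, then $f\gtrsim\sqrt T/\ln(2\rho/\sqrt T)$.*

*Proof.* Let $h=1/(20\sqrt{MT})$. Only $MT$ entries of the table have a law that depends on $s$. The Kullback–Leibler divergence between the tables at $s$ and $s+h$ is therefore at most $16MTh^2/3$. By Pinsker's inequality, their total variation distance is below $1/10$.

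Let $n=\lceil16\rho/(Th)\rceil$. Then $16\rho/T\le nh\le17\rho/T$, and all parameters used below lie in $[-\frac14,\frac14]$.

Fix $\omega$. Put $m_\omega(s)=\mathbb E_s[X_s\mid\omega]$ and $f_\omega(s)=\mathbb E_s[\,|X_s-m_\omega(s)|\mid\omega]$. By Markov's inequality, the set of tables

$$
B_s=\{|X_s-m_\omega(s)|\le10f_\omega(s)\}
$$

has probability at least $0.9$ under $s$. Hence $B_{s-h}\cap B_s\cap B_{s+h}$ has probability at least $1/2$ under $s$, and is nonempty.

(a) On any fixed table, $X_s$ is affine in $s$. Evaluating it on a table in this intersection gives

$$
|m_\omega(s-h)-2m_\omega(s)+m_\omega(s+h)|\le10\big(f_\omega(s-h)+2f_\omega(s)+f_\omega(s+h)\big).
$$

Average over $\omega$. The second differences of $V(s)=\mathbb E_sX_s$ with step $h$ are then at most $40f$ in absolute value. Summing them at the points $ih$, $|i|<n$, with weights $n-|i|$ gives

$$
V(nh)-2V(0)+V(-nh)\le40n^2f.
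$$

The left side is at least $\theta Tnh-4\rho\ge4\rho$. So $f\ge\rho/(10n^2)\gtrsim T/\rho$.

(b) Now $X_s=\theta MT/2+sY_1$. For $s\ne0$, on $B_s$ we have

$$
\big|Y_1-\mathbb E_s[Y_1\mid\omega]\big|\le10f_\omega(s)/|s|.
$$

Let $u(s)=\mathbb E_sY_1$ and $s_i=(i+\frac12)h$ for $-n-1\le i\le n$. Consecutive sets $B_{s_i}$ intersect. Averaging over $\omega$ therefore gives

$$
|u(s_{i+1})-u(s_i)|\le10f\big(|s_i|^{-1}+|s_{i+1}|^{-1}\big).
$$

Summing over $i$, we get $u(s_n)-u(-s_n)\lesssim f\ln(2n+2)/h$. On the other hand,

$$
u(s_n)-u(-s_n)=\frac{V(s_n)+V(-s_n)-\theta MT}{s_n}\ge\theta T-\frac{2\rho}{s_n}\ge\frac T4.
$$

Since $n\lesssim\rho/\sqrt T$, the claim follows. ∎

*Proof of Theorem 3(i) and (ii).* Collisions make the rewards of different servers dependent. We remove this dependence by writing each reward as a marginal contribution. Let

$$
\Phi=\sum_t\mu\big(\{i^{k'}(t):1\le k'\le M\}\big),\qquad\Phi_{-k}=\sum_t\mu\big(\{i^{k'}(t):k'\ne k\}\big),
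$$

where a sensor selected several times in a slot is counted once. Removing server $k$ removes a sensor from the set exactly when $k$ is alone on it. Thus $W_k=\Phi-\Phi_{-k}$.

Put $X=\frac1M\sum_k\Phi_{-k}=\Phi-\bar W$. Then

$$
X-\Phi_{-k}=W_k-\bar W.
$$

For a silent algorithm, $\Phi_{-k}$ does not depend on the rates of server $k$. Lemma 3 gives $\mathbb E|X-\mathbb E[X\mid\omega]|\le2F$.

We have $X=\langle\mu,Y\rangle$, where $Y_i$ is the average over $k$ of the number of slots in which some server other than $k$ selects $i$. Since $M\bar W\le\Phi\le T\mu^*$, the mean of $X$ is within $R$ of $(1-1/M)T\mu^*$. On our instances, $\mu^*=M/2+s_+$.

Lemma 4(a) with $\theta=1-1/M$, $\rho=R$ and $f=2F$ proves (i). If $M=2$, then $\sum_iY_i=T=\theta MT$ identically, and Lemma 4(b) proves (ii).

*Proof of Theorem 3(iii).* Modify the algorithm so that it acts as if $\eta^k(t)=1$ always. On the same table and seed, the two versions coincide whenever the original has no collision. Let $A_k=\sum_t\mu_{i^k(t)}$ in the modified version. Then $A_k=W_k$ for all $k$ with probability at least $1-1/T$.

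Put $X=\sum_kA_k=\langle\mu,Y\rangle$, where $Y$ counts all selections. Then $\sum_iY_i=MT$ and $|\mathbb EX-T\mu^*|\le R+M\le2R$.

Split the servers into two nonempty sets with no link between them. For either set $C$, the quantity $X_C=\frac M{|C|}\sum_{k\in C}A_k$ does not depend on the rates of the other set. Moreover,

$$
|X-X_C|\le M\sum_{k\in C}|A_k-X/M|.
$$

Lemma 3 gives $\mathbb E|X-\mathbb E[X\mid\omega]|\le2M(F+M)$. Lemma 4(b) with $\theta=1$ and $\rho=2R$ yields $F+M\gtrsim\sqrt T/\ln(4R/\sqrt T)$. For large $T$, the additive term $M$ is absorbed. ∎
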